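\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the error bound for the extended Kalman filter\\ with small and state-dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Kalman filter is an approximation, and its accuracy has to be proved. Extending work of Picard (1991), Mbouandi Njiasse, Ouabo Kamkumo and Wunderlich (2025) showed that, for state-dependent noise of size $\sqrt\eps$, a normalized filter error that starts at order $\sqrt\eps$ stays at that order. The noise coefficients are bounded and uniformly nondegenerate, the drifts are almost linear with bounded Jacobians, and the observation drift is strongly injective. We give a short, self-contained proof. Subtracting one explicit process turns the error equation into an ordinary differential equation, which we estimate path by path. The proof needs no hypothesis on the eigenvalues of the positive definite initial covariance. We also show that three bounds, used in the earlier proof but omitted from its statement, cannot be dropped.

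\medskip\noindent\textbf{Keywords} Nonlinear filtering, extended Kalman filter, small noise, Riccati equation, pathwise estimate

\medskip\noindent\textbf{2020 Mathematics Subject Classification} 60G35, 93E11, 60H10
\end{abstract}

\section{Introduction}

This paper concerns the estimation of a hidden diffusion when the noise is small and its intensity depends on the state. Such problems arise, for instance, from diffusion approximations of epidemics in large populations. We work with the model of \cite{MOW},
\begin{equation}\label{system}
\begin{aligned}
dY(t)&=f(t,Y(t))\,dt+\sqrt\eps\,\sigma(t,Y(t))\,dW^{(1)}(t)+\sqrt\eps\,g(t,Y(t))\,dW^{(2)}(t),\\
dZ(t)&=h(t,Y(t))\,dt+\sqrt\eps\,\ell(t,Y(t))\,dW^{(2)}(t),
\end{aligned}
\end{equation}
for $t\ge0$. The signal $Y$ takes values in $\R^n$, the observation $Z$ takes values in $\R^d$, and $W=(W^{(1)},W^{(2)})$ is a standard Brownian motion. All five coefficients may also depend on $\eps$ and on the observed path $(Z(s))_{s\le t}$.

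The extended Kalman filter produces an estimate $M(t)$ of $Y(t)$ and a nominal error covariance $\eps Q(t)$. The main result of \cite{MOW}, Theorem 4.1 there, gives conditions under which $Q^{-1/2}(Y-M)$ is of order $\sqrt\eps$, uniformly in time. There are two difficulties. The linearized error equation has a random drift matrix, so variation of constants leads to an anticipating stochastic integral. Moreover, $Q(0)$ may be arbitrarily large or small.

\paragraph{Literature review}
The theorem goes back to Picard \cite{Picard}, who treated a constant observation noise coefficient. The proof in \cite{MOW} has three parts. It quotes from \cite{Picard} a moment lemma for equations whose drift matrix is stable with respect to a moving quadratic form and a deterministic rate. It verifies the hypotheses of that lemma for the filter error. To obtain the deterministic rate, it shows that the ratio of the extreme eigenvalues of $Q(t)$ remains bounded if it is bounded initially.

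Time-uniform bounds for linear observations, under contractivity assumptions, are proved in \cite{DKT,KBMS}. The filter is studied as a deterministic observer in \cite{BBJ,Krener}. Linear equations with random coefficients independent of the driving noise are treated in \cite{BDM}.

\paragraph{Our contribution}
We replace the three parts above by one substitution. Every disturbance enters the error equation through the matrix $J=(I\;\;Q)$. We collect the disturbances in an exponentially weighted integral $w$ and subtract $Jw$ from the error. The difference solves an ordinary differential equation, and by the Riccati equation its forcing again enters through $J$. Completing a square then bounds it. The only stochastic calculus needed is the product rule and the Burkholder--Davis--Gundy inequality. Since the eigenvalues of $Q$ are never compared with each other, the assumption on their initial ratio disappears.

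The individual tools are classical. Subtracting a stochastic convolution is a standard device for stochastic evolution equations \cite{DZ}. The form $x^\top Q^{-1}x$ is the usual Lyapunov function for Kalman filters; see \cite{Picard} and the discussion in \cite{KBMS}. Identity \eqref{hamilton} is the well-known link between Riccati equations and Hamiltonian matrices \cite{Reid}. The differential inequality for the trace in Lemma \ref{lem:riccati} also occurs in \cite{MOW}. What we add is the corrector $Jw$ and the resulting pathwise bound, Lemma \ref{lem:path}.

\paragraph{Paper outline}
Section \ref{sec:example} shows the substitution in a scalar model, and Section \ref{sec:ekf} fixes the notation. Section \ref{sec:main} contains the theorem and its entire proof. Section \ref{sec:initial} applies the method to the decay of the initial error. The Appendix contains three counterexamples and a lemma needed only in Section \ref{sec:initial}.

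\section{Motivating example: a scalar linear model}\label{sec:example}

Take $n=d=1$, $f=g=0$, $h(y)=y$ and $\sigma=\ell=1$. With $u=\sqrt\eps\,W^{(1)}$ and $v=-\sqrt\eps\,W^{(2)}$, the error $X=Y-M$ of the Kalman filter satisfies
\[
dX=-QX\,dt+du+Q\,dv,\qquad \dot Q=1-Q^2 .
\]
Put $\eta=X-u-Qv$. The stochastic differentials cancel, and so do the two terms $Q^2v$. This leaves $\dot\eta=-Q\eta-v-Qu$, whence
\[
\frac{d}{dt}\frac{\eta^2}{Q}=-\eta^2-2u\eta-\frac{\eta^2}{Q^2}-2v\frac{\eta}{Q}\le u^2+v^2 .
\]
For every $Q(0)>0$ we have $\tanh t\le Q(t)\le\coth t$. The subtracted term therefore satisfies
\[
Q^{-1/2}|u+Qv|\le\sqrt{\coth t}\,(|u|+|v|).
\]
The singularity $t^{-1/2}$ is harmless because $u$ and $v$ have size $\sqrt{\eps t}$. This bounds the normalized error on $[0,1]$. In the general case we also discount the past, to cover all times, and we include the linearization errors in $u$ and $v$.

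\section{The extended Kalman filter and basic notions}\label{sec:ekf}

\subsection{The filter}

All processes are adapted to a filtration for which $W$ is a Brownian motion. A process is \emph{observable} if it is adapted to the filtration of $Z$. The coefficients in \eqref{system} are measurable and locally bounded, and $\nabla$ denotes the Jacobian in the signal variable. We use the following matrices, evaluated at $(t,M(t))$:
\begin{gather*}
K=g\ell^\top(\ell\ell^\top)^{-1},\qquad L=\nabla h^\top(\ell\ell^\top)^{-1},\qquad B=\nabla f-K\nabla h,\qquad S=L\nabla h,\\
\Phi=\sigma\sigma^\top+g\big(I-\ell^\top(\ell\ell^\top)^{-1}\ell\big)g^\top .
\end{gather*}

\begin{definition}
An \emph{extended Kalman filter} for \eqref{system} is an observable pair $(M,\eps Q)$, with $Q(t)$ symmetric and positive definite, that solves
\begin{align}
dM&=f(t,M)\,dt+G\,\big(dZ-h(t,M)\,dt\big),\qquad G=K+QL,\label{mean}\\
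\dot Q&=BQ+QB^\top+\Phi-QSQ.\label{riccati}
\end{align}
\end{definition}

As in \cite{MOW}, solutions of \eqref{system}, \eqref{mean} and \eqref{riccati} are taken as given. Ordinary differential equations hold almost everywhere, for locally absolutely continuous functions. We write
\[
X=Y-M,\qquad P=Q^{-1},\qquad U=P^{1/2}X .
\]

\subsection{Definitions and two inequalities}

We write $|\cdot|$ for the Euclidean and operator norms, $\|\xi\|_q=(\E|\xi|^q)^{1/q}$, and $\preceq$ for the order on symmetric matrices. \emph{Bounded} means bounded uniformly in all variables, including $\eps$. A symmetric matrix function is \emph{uniformly elliptic} if it is $\succeq cI$ for a constant $c>0$.

\begin{definition}
A function $\varphi(t,y)$ is \emph{almost linear} if, for an observable matrix process $F$ and numbers $\mu=\mu^\eps$ that tend to $0$ with $\eps$,
\[
|\varphi(t,y)-\varphi(t,y')-F(t)(y-y')|\le\mu|y-y'|\qquad\text{for all }t,y,y'.
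\]
It is \emph{strongly injective} if $|\varphi(t,y)-\varphi(t,y')|\ge c|y-y'|$ for a constant $c>0$.
\end{definition}

\begin{definition}
A process or random variable $\xi$, depending on $\eps$, is \emph{bounded in $L^{\infty-}$} if for each $q\ge1$ there is $\eps_q>0$ with $\sup_{\eps<\eps_q}\sup_t\|\xi(t)\|_q<\infty$. It is \emph{of order $\sqrt\eps$} if $\xi/\sqrt\eps$ is bounded in $L^{\infty-}$.
\end{definition}

For $q\ge2$ and a progressively measurable matrix process $\psi$,
\begin{equation}\label{bdg}
\Big\|\Big(\int_0^t|\psi|^2ds\Big)^{1/2}\Big\|_q\le\Big(\int_0^t\|\psi\|_q^2\,ds\Big)^{1/2},
\qquad
\Big\|\int_0^t\psi\,dW\Big\|_q\le C_q\Big(\int_0^t\|\psi\|_q^2\,ds\Big)^{1/2}.
\end{equation}
The first bound is Minkowski's inequality in $L^{q/2}$. The second follows from the first and the Burkholder--Davis--Gundy inequality \cite[Chapter IV, \S4]{RY}.

Constants $C$ depend only on the dimensions and on the bounds assumed for the coefficients. Constants $C_q$ may also depend on $q$. Neither depends on $t$, $\eps$ or $Q(0)$.

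\section{Error estimate for the extended Kalman filter}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $(M,\eps Q)$ be an extended Kalman filter for \eqref{system}. Assume:
\begin{itemize}
\item[(A0)] $\nabla f$, $\nabla h$ and $(\ell\ell^\top)^{-1}$ are bounded;
\item[(A1)] $U(0)$ is of order $\sqrt\eps$;
\item[(A2)] $\sigma$, $g$ and $\ell$ are bounded;
\item[(A3)] $f$ and $h$ are $C^1$ and almost linear in the signal variable;
\item[(A4)] $h$ is strongly injective, and $\Phi$ and $(\ell\ell^\top)^{-1}$ are uniformly elliptic.
\end{itemize}
Then $U=Q^{-1/2}(Y-M)$ is of order $\sqrt\eps$. More precisely, even without (A1), there is $\eps_0>0$ such that
\begin{equation}\label{mainbound}
\sup_{t\ge0}\|U(t)\|_q\le2\|U(0)\|_q+C_q\sqrt\eps\qquad\text{for all }q\ge2\text{ and }\eps<\eps_0 .
\end{equation}
\end{theorem}

\begin{remark}
The bounds (A0) are not listed in \cite[Theorem 4.1]{MOW}, but its proof invokes all three when it estimates $\tr\dot Q$. They have to be read as part of that theorem: by Appendix \ref{app:examples}, it is false if any one of them is omitted.

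Assumption (A4) in \cite{MOW} also bounds the ratio of the extreme eigenvalues of $Q(0)$, which we do not need. It prints $\Phi$ with a minus sign before the second summand. That summand is positive semidefinite, so ellipticity of the printed matrix implies ours.
\end{remark}

Differentiating the injectivity inequality gives $|\nabla h\,x|\ge c|x|$. The assumptions therefore provide a constant $\lambda\in(0,1]$ with
\begin{equation}\label{coeff}
\Phi\succeq\lambda I,\qquad S\succeq\lambda I,\qquad |K|+|L|+|B|+|S|+|\Phi|\le C .
\end{equation}
We derive the theorem from two lemmas, which use only \eqref{riccati} and \eqref{coeff}.

\begin{lemma}\label{lem:riccati}
For all $t>0$ we have $|Q(t)|+|P(t)|\le C/(t\wedge1)$.
\end{lemma}

\begin{proof}
Let $p=\tr Q$. Since $\tr(BQ)\le|B|p$ and $\tr(QSQ)\ge\lambda p^2/n$, equation \eqref{riccati} gives $\dot p\le c_1-c_2p^2$ with positive constants $c_1,c_2$. If $c_2\kappa^2\ge\max(c_1,\kappa)$ and $\kappa>0$, then $\bar p(t)=\kappa(1+1/t)$ satisfies the reverse inequality. Thus $p-\bar p$ is negative near $0$ and nonincreasing wherever it is positive. Hence $|Q|\le p\le\bar p$. The same argument applies to $P$, because
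\begin{equation}\label{inverse}
\dot P=-P\dot QP=-B^\top P-PB+S-P\Phi P
\end{equation}
has the same form as \eqref{riccati}.
\end{proof}

Let $A=B-QS$, and let $J$ be the $n\times2n$ matrix $(I\;\;Q)$.

\begin{lemma}\label{lem:path}
Suppose that $dX=AX\,dt+J\,dN$ for a continuous semimartingale $N$ in $\R^{2n}$, and put $w(t)=\int_0^te^{-(t-s)}dN(s)$. Then, almost surely, for all $t>0$,
\begin{equation}\label{path}
|U(t)|\le e^{-\lambda t/2}|U(0)|+C\Big(\int_0^te^{-\lambda(t-s)}|w(s)|^2ds\Big)^{1/2}+\frac{C\,|w(t)|}{\sqrt{t\wedge1}} .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{riccati},
\begin{equation}\label{hamilton}
AJ-\dot J=\big(B-QS\quad\; -\Phi-QB^\top\big)=JH,
\qquad H=\begin{pmatrix}B&-\Phi\\-S&-B^\top\end{pmatrix},
\end{equation}
and $H$ is bounded. Put $\eta=X-Jw$. Since $dw=-w\,dt+dN$ and $J$ is absolutely continuous, the product rule gives
\[
\dot\eta=AX-\dot Jw+Jw=A\eta+Jb,\qquad b=(H+I)w,\qquad \eta(0)=X(0).
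\]
Let $V=\eta^\top P\eta$ and $z=J^\top P\eta=\binom{P\eta}{\eta}$, so that $|z|^2=|P\eta|^2+|\eta|^2\ge2V$. By \eqref{inverse} we have $\dot P+PA+A^\top P=-P\Phi P-S$. Therefore
\[
\dot V=-(P\eta)^\top\Phi\,(P\eta)-\eta^\top S\eta+2z^\top b
\le-\lambda|z|^2+2|z||b|
\le-\frac\lambda2|z|^2+\frac2\lambda|b|^2
\le-\lambda V+C|w|^2 .
\]
Integrating, we find that $V(t)^{1/2}$ is at most the sum of the first two terms on the right of \eqref{path}. Finally, $|U|\le V^{1/2}+|P^{1/2}J|\,|w|$, and Lemma \ref{lem:riccati} gives
\[
|P^{1/2}J|^2=|P^{1/2}(I+Q^2)P^{1/2}|=|P+Q|\le C/(t\wedge1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{The error equation.}
For $\varphi=f,h$ let $r_\varphi=\varphi(t,Y)-\varphi(t,M)-\nabla\varphi(t,M)X$. Almost linearity gives $|\nabla\varphi-F|\le\mu$, and hence $|r_\varphi|\le2\mu|X|$. Subtract \eqref{mean} from the signal equation, and use $G=J\binom KL$ and $\nabla f-G\nabla h=A$. This gives $dX=AX\,dt+J\,dN$ with
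\[
dN=\binom I0\big(r_f\,dt+\sqrt\eps\,\sigma(t,Y)\,dW^{(1)}+\sqrt\eps\,g(t,Y)\,dW^{(2)}\big)
-\binom KL\big(r_h\,dt+\sqrt\eps\,\ell(t,Y)\,dW^{(2)}\big).
\]
By (A2), \eqref{coeff} and Lemma \ref{lem:riccati}, this has the form
\[
dN=r\,dt+\sqrt\eps\,D\,dW,\qquad |D|\le C,\qquad |r(t)|\le C\mu|X(t)|\le\frac{C\mu\,|U(t)|}{\sqrt{t\wedge1}} .
\]

\textbf{Moments.}
Fix $q\ge2$ and $k>0$. Let $\chi(t)$ be the indicator of $\{\sup_{s\le t}|U(s)|\le k\}$, and put
\[
m=\sup_{t\ge0}\|\chi(t)U(t)\|_q\le k .
\]
We estimate the drift part of $\chi(t)w(t)$ using $\chi(t)\le\chi(s)$ for $s\le t$, and the noise part using $\chi(t)\le1$ and \eqref{bdg}:
\begin{equation}\label{wbound}
\begin{aligned}
\|\chi(t)w(t)\|_q&\le C\mu m\int_0^t\frac{e^{-(t-s)}}{\sqrt{s\wedge1}}\,ds+C_q\sqrt\eps\,\Big(\int_0^te^{-2(t-s)}ds\Big)^{1/2}\\
&\le\sqrt{t\wedge1}\,\big(3C\mu m+C_q\sqrt\eps\big).
\end{aligned}
\end{equation}

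\textbf{Conclusion.}
Multiply \eqref{path} by $\chi(t)$, use $\chi(t)\le\chi(s)$ under the integral, and take $L^q$ norms. By \eqref{wbound} and the first inequality in \eqref{bdg},
\[
m\le\|U(0)\|_q+C\mu m+C_q\sqrt\eps ,
\]
where $C$ depends on neither $q$ nor $k$. Choose $\eps_0$ so that $C\mu\le1/2$ for $\eps<\eps_0$. Since $m$ is finite, $m\le2\|U(0)\|_q+2C_q\sqrt\eps$. The paths of $U$ are continuous, so $\chi(t)\uparrow1$ as $k\to\infty$. Monotone convergence gives \eqref{mainbound}. Together with (A1), and with $\|\cdot\|_q\le\|\cdot\|_2$ for $q<2$, this proves the theorem.
\end{proof}

\section{Influence of the initial error}\label{sec:initial}

Inserting a weight in the last proof shows that the initial error is forgotten.

\begin{corollary}
Under (A0) and (A2)--(A4) there is $\eps_0>0$ such that, for $q\ge2$, $\eps<\eps_0$ and $t\ge0$,
\[
\|U(t)\|_q\le C_q\big(\sqrt\eps+e^{-\lambda t/4}\|U(0)\|_q\big).
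\]
\end{corollary}

\begin{proof}
Let $\rho(t)$ be the expression in parentheses, which we may assume finite, and redefine
\[
m=\sup_{t\ge0}\|\chi(t)U(t)\|_q/\rho(t)\le k/\sqrt\eps .
\]
For $s\le t$ we have $\rho(s)\le e^{\lambda(t-s)/4}\rho(t)$. The computation \eqref{wbound}, with the kernel $e^{-3(t-s)/4}$ in the first integral, gives
\[
\|\chi(t)w(t)\|_q\le\sqrt{t\wedge1}\,(C\mu m+C_q)\rho(t).
\]
Also $\int_0^te^{-\lambda(t-s)}\rho(s)^2ds\le2\rho(t)^2/\lambda$. Hence \eqref{path} yields $m\le1+C\mu m+C_q$, and we conclude as before.
\end{proof}

The second result of \cite{MOW}, Theorem 5.1 there, assumes stability of the linearized error equation in place of almost linearity. The same subtraction applies to it. Our statement includes the bounds on $G\ell$ and on the linearized drift that are used in the proof in \cite{MOW}. We understand exponential stability in the usual sense, as a uniform bound on transition matrices.

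\begin{theorem}
Let $M$ solve \eqref{mean}, and put $\mathcal A(t,y)=\nabla f(t,y)-G(t)\nabla h(t,y)$. Assume:
\begin{itemize}
\item[(B1)] $\sigma(t,Y)$, $g(t,Y)$ and $G(t)\ell(t,Y)$ are bounded in $L^{\infty-}$;
\item[(B2)] $f$ and $h$ are $C^1$ in the signal variable, and $\mathcal A$ is bounded;
\item[(B3)] there are $C_0,c>0$ such that, for every $\eps$ and every observable process $\xi$, the transition matrix $\zeta$ of $\dot x=\mathcal A(t,\xi(t))x$ almost surely satisfies
\begin{equation}\label{stable}
|\zeta(t,s)|\le C_0e^{-c(t-s)}\qquad\text{for all }s\le t .
\end{equation}
\end{itemize}
Then, for each $q\ge1$ and all sufficiently small $\eps$,
\[
\|X(t)\|_q\le C_q\sqrt\eps+C_0e^{-ct}\|X(0)\|_q\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
We have $dX=\bar AX\,dt+\sqrt\eps\,D\,dW$, where
\[
\bar A(t)=\int_0^1\mathcal A(t,M+\theta X)\,d\theta,\qquad D=\big(\sigma(t,Y)\quad g(t,Y)-G\ell(t,Y)\big).
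\]
Deterministic functions are observable. Hence, almost surely, \eqref{stable} holds simultaneously for the countably many step functions in Lemma \ref{lem:average}. By that lemma it holds for $\bar A$.

Let $w(t)=\sqrt\eps\int_0^te^{-(t-s)}D\,dW$. By \eqref{bdg} and (B1), $\|w(t)\|_q\le C_q\sqrt\eps$. The difference $\eta=X-w$ solves $\dot\eta=\bar A\eta+(\bar A+I)w$. Variation of constants, applied path by path, gives
\[
|X(t)|\le C_0e^{-ct}|X(0)|+C\int_0^te^{-c(t-s)}|w(s)|\,ds+|w(t)| .
\]
Taking $L^q$ norms finishes the proof.
\end{proof}

\appendix
\section{None of the bounds in (A0) can be dropped}\label{app:examples}

Each example below satisfies (A1)--(A4) and two of the three bounds in (A0). In each, $Q(0)$ is a fixed matrix, so the eigenvalue condition of \cite{MOW} holds too. Nevertheless $\sup_t\|U(t)\|_2=\infty$ for every $\eps>0$. The examples use the freedom allowed in \cite{MOW}: the coefficients may depend on the observed path, and the diffusion coefficients need not be continuous.

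Throughout, $a=a(t)=2+t$, and all processes other than $Q$ that solve differential equations start at $0$. Integrals of smooth deterministic functions against $dZ$ are functionals of the observed path, by integration by parts. We use the following consequence of l'H\^opital's rule. If $\dot v=-\beta av+b$ with $\beta>0$, and $b\sim b_0a^j$ as $t\to\infty$ with $b_0>0$, then $v\sim b_0a^{j-1}/\beta$.

\begin{example}[$(\ell\ell^\top)^{-1}$ unbounded]
Let $n=d=1$, $f=g=0$, $h=y$ and $\sigma=\sqrt{1-a^{-2}}$. Define $\nu$ by $d\nu=a(dZ-\nu\,dt)$. Put $\ell=1/a$ if $y=\nu(t)$, and $\ell=1$ otherwise. The system and the filter are solved by $M=\nu$, $Q=1/a$, $G=a$ and the Gaussian process
\[
dX=-aX\,dt+\sqrt\eps\,\big(\sigma\,dW^{(1)}-a\,dW^{(2)}\big).
\]
Indeed, $X(t)\ne0$ almost surely for each $t>0$, so that $\ell(t,Y)=1$. The variance of $X$ is asymptotic to $\eps a/2$, and $|U|\ge|X|$.
\end{example}

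\begin{example}[$\nabla f$ unbounded]
Let $n=d=2$, $\sigma=\ell=I$ and $g=0$. With $x=y_1-\int_0^ta\,dZ_1$, put
\[
f=\big(ax/2,\ \eps(\sqrt{1+x^2}-1)\big)^\top,\qquad h=(x,\ y_2)^\top .
\]
These functions are almost linear with $\mu=\eps$. The filter has $M_1=\int_0^ta\,dZ_1$ and $G=Q=\diag(a,1)$, and
\[
dX_1=-\tfrac a2X_1\,dt+\sqrt\eps\,\big(dW^{(1)}_1-a\,dW^{(2)}_1\big),\qquad
\frac{d}{dt}\E X_2=-\E X_2+\eps\,\E\Big(\sqrt{1+X_1^2}-1\Big).
\]
Thus $X_1$ is Gaussian with variance asymptotic to $\eps a$. It follows that $\E U_2=\E X_2\to\infty$.
\end{example}

\begin{example}[$\nabla h$ unbounded]
Let $n=d=2$, $f=0$, $\ell=I$ and $h=\big(a(y_1-Z_1(t)),\ y_2\big)^\top$. Define $\nu$ by $d\nu=dZ_1-a\nu\,dt$, let $\gamma=\frac12\operatorname{sign}\nu$, and put
\[
g=\begin{pmatrix}0&0\\\gamma&0\end{pmatrix},\qquad
\sigma=\begin{pmatrix}1-a^{-2}&\gamma\\\gamma&1\end{pmatrix}^{1/2}\text{ if }y_1=Z_1(t),\qquad\sigma=2I\text{ otherwise}.
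\]
Then $\Phi=\sigma\sigma^\top\succeq I/4$. The filter has $M_1=Z_1$, $Q=\diag(1/a,1)$ and $G=I+g$. As in the first example, there is a solution with $\sigma(t,Y)=2I$ for almost all $t$. For this solution
\[
dX_1=-aX_1\,dt+\sqrt\eps\,\big(2\,dW^{(1)}_1-dW^{(2)}_1\big),\qquad
d\nu=a(X_1-\nu)\,dt+\sqrt\eps\,dW^{(2)}_1 .
\]
The covariances of the centered Gaussian pair $(X_1,\nu)$ satisfy
\[
\dot v_{11}=-2av_{11}+5\eps,\qquad \dot v_{12}=-2av_{12}+av_{11}-\eps,\qquad \dot v_{22}=-2av_{22}+2av_{12}+\eps .
\]
Hence $a\,(v_{11},v_{12},v_{22})\to\eps\,(5/2,\,3/4,\,5/4)$, and so $a\,\E[\gamma X_1]=av_{12}/\sqrt{2\pi v_{22}}\to\infty$. Since $\frac{d}{dt}\E X_2=-\E X_2-a\,\E[\gamma X_1]$, we obtain $\E U_2=\E X_2\to-\infty$.
\end{example}

\section{Stability of an averaged Jacobian}

The following is the classical relaxation argument of control theory.

\begin{lemma}\label{lem:average}
Let $\mathcal A(t,y)$ be a bounded matrix function, measurable in $t$ and continuous in $y$. Suppose that \eqref{stable} holds for $\mathcal A(t,\xi(t))$ whenever $\xi$ is a right-continuous step function with rational values and finitely many jumps, all at rational times. Then, for all continuous paths $x_0,x_1$, it also holds for $\bar A(t)=\int_0^1\mathcal A(t,x_0(t)+\theta x_1(t))\,d\theta$.
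\end{lemma}

\begin{proof}
Fix $T>0$. On $[0,T]$, the bound \eqref{stable} passes to weak $L^2$ limits of uniformly bounded coefficient matrices. Indeed, the transition matrices $\zeta(\cdot,s)$ are then uniformly Lipschitz, and every uniform limit point solves the limiting integral equation.

By dominated convergence, \eqref{stable} thus holds for all piecewise continuous $\xi$. In particular it holds for $\xi_j(t)=x_0(t)+\{jt\}x_1(t)$, where $\{\cdot\}$ is the fractional part. Put $\alpha(t,\theta)=\mathcal A(t,x_0(t)+\theta x_1(t))$. It remains to see that $\alpha(t,\{jt\})\to\int_0^1\alpha(t,\theta)\,d\theta$ weakly as $j\to\infty$. By periodicity this is true when $t\mapsto\alpha(t,\cdot)$ is a step function, and such functions are dense in $L^2([0,T];C[0,1])$.
\end{proof}

\end{document}
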